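# Dynamic Attack Detection with Nonlinear Side Information: Two Numbers Protect Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many trusted numbers about the initial state an attack detector needs when they may depend nonlinearly on that state. The system is linear and observable, the detector raises no false alarms, and the attacker knows the initial state. Without noise, linear side information matches full knowledge of the initial state only if it has at least $d$ components, where $d$ is the dimension of the weakly unobservable subspace. First, we show that $d$ components remain necessary for a continuous map that works at every initial state, and for a Lipschitz map that works at almost every one. Second, under any concave modulus of continuity weaker than Lipschitz, two components work at almost every initial state, against all attackers at once. One component does not if $d\ge2$. Third, for left invertible attack models with unstable zeros, we bound how long $q$ components can limit the effect of undetectable attacks under small bounded noise. Finally, for $q\ge 2$, we construct continuous maps that attain this bound to first order at almost every initial state, against any one such attacker or any finite family of sensor attackers.

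## I. Introduction

The operator of a cyber-physical system sees the plant through a network. An attacker who controls part of that network can alter commands and readings so that the plant appears to be running normally from a different initial state [2], [3]. If the attack excites an unstable zero, the true and apparent states separate exponentially while the data remain free of anomalies.

Several defenses address such attacks. Reference [4] modifies the system to reveal them, and [5] authenticates sensor data intermittently. Chen, Kar, and Moura [1] give the detector a trusted linear function $\Omega x(0)$ of the initial state. They show that an attack is undetectable exactly when the state it induces is weakly unobservable and lies in the null space of $\Omega$. To match full knowledge of $x(0)$, the matrix $\Omega$ therefore needs as many rows as the weakly unobservable subspace has dimensions. We ask how much of this cost is due to linearity. We know of no earlier study of this question.

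The closest mathematical work concerns fibers of continuous maps. Reference [6] shows that maps that lower the dimension have large fibers, and that scalar functions have few small ones. Alpert and Guth [7] use maps onto trees to cover all but a small volume by small fibers, and our construction builds on their idea. Reference [8] presents maps from a ball to the plane, based on a construction of Orevkov, whose one-point fibers are dense. A change of variables [9] makes such points have full measure, but controls neither the modulus of continuity nor the sensitivity to noise.

A related literature concerns estimation. Reference [10] constructs continuous scalar functions that are injective off a null set. This is insufficient here, because an attacker may imitate a state in the null set. Reference [11] recovers a vector to any fixed accuracy from logarithmically many adaptive continuous measurements, or from two random ones. Reference [12] bounds the worst case error of noisy nonlinear measurements by entropy numbers. We require one fixed, public map that serves at all accuracies.

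We make four contributions. First, we show that, without noise, nonlinearity saves nothing if a continuous map must work everywhere or a Lipschitz map must work almost everywhere. Second, we show that Lipschitz continuity is the exact threshold: under every weaker concave modulus, two numbers match full initial state information almost everywhere. Third, for left invertible attack models with unstable zeros and noise of size $\delta$, we show that $q$ locally bounded Borel measurements keep the hidden state deviation small for at most
$$\left(\min\left\{\frac1{\log\rho},\frac qh\right\}+o(1)\right)\log\frac1\delta$$
steps, at almost every initial state. Here $\rho$ is the largest modulus of a zero, and $h$ is the entropy of the unstable zeros. Finally, we attain this bound with continuous maps when $q\ge2$ and the attackers' zero dynamics are restrictions of one matrix. This condition holds for a single attacker and for all finite families of sensor attackers. For other families we prove a weaker guarantee.

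Section II gives the model and states the problem. Section III states the results, and Section IV proves them. Section V gives examples, and Section VI concludes.

## II. Background

### A. System Model

We consider
$$\begin{aligned}x(k+1)&=Ax(k)+B_ia(k)+w(k),\\ y(k)&=Cx(k)+D_ia(k)+v(k),\\ y_\omega&=\omega(x(0))+v_\omega,\end{aligned}\tag{1}$$
with state $x\in\mathbb R^n$, output $y$, attack $a$, and *side information map* $\omega:\mathbb R^n\to\mathbb R^q$. The index $i\in\{1,\dots,N\}$ selects an attacker from a known finite family, such as all attackers who hold a given number of sensors. It is constant in time and unknown to the detector. The errors $w(k)$, $v(k)$, and $v_\omega$ have Euclidean norm at most $\delta$. The model of [1] has $\delta=0$ and $\omega(x)=\Omega x$. A solution of (1) is a *run*, and it is *attack-free* if $a\equiv0$.

The following assumptions hold throughout.

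**Assumption 1.** The pair $(A,C)$ is observable.

**Assumption 2.** The attacker knows the model, $\omega$, and $x(0)$, but can neither choose $x(0)$ nor alter $y_\omega$.

"Almost every" refers to Lebesgue measure, written $|\cdot|$. Such statements hold with probability one whenever $x(0)$ has a density. We write $\log$ for $\log_2$, and $c$ for positive constants that may change from line to line.

A *modulus* is a continuous, concave, nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi(1)=1$. Concavity gives $\phi(Lt)\le L\phi(t)$ for $L\ge1$. We set
$$[f]_\phi=\sup_{x\ne x'}\frac{\|f(x)-f(x')\|}{\phi(\|x-x'\|)}.$$
A modulus is *steep* if $\phi(t)/t\to\infty$ as $t\to0$. Every other modulus forces Lipschitz continuity. Steep examples are $t^\alpha$ for $0<\alpha<1$ and the function $\phi_0$ that equals $t(1-\ln t)$ on $(0,1]$ and $1$ thereafter.

### B. System Subspaces and Zero Dynamics

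The *weakly unobservable subspace* $\mathcal V_i$ consists of the states from which some input of attacker $i$ makes the first $n$ noise-free outputs zero. From these states the output can be kept at zero forever [13]. Let
$$d=\max_i\dim\mathcal V_i .$$

For the results with noise we need one more assumption.

**Assumption 3 (Left invertibility).** For each $i$, $(B_i\ker D_i)\cap\mathcal V_i=\{0\}$.

This is the condition in [1, Theorem 3] that rules out arbitrarily long attacks that leave the output unchanged. If it fails, an attacker can move the state arbitrarily far in one step and remain undetected, whatever $\omega$ is.

For $\theta\in\mathcal V_i$, there is an $a$ with $C\theta+D_ia=0$ and $A\theta+B_ia\in\mathcal V_i$. Under Assumption 3, the vector $Z_i\theta=A\theta+B_ia$ does not depend on the choice of $a$. The linear map $Z_i:\mathcal V_i\to\mathcal V_i$ is the *zero dynamics*, and its eigenvalues are the *zeros* of attacker $i$. A zero $z$ is *unstable* if $|z|>1$. Let $\rho$ be the largest modulus of a zero of any attacker. Counting multiplicities, let
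$$h_i=\sum_{\text{unstable zeros }z\text{ of attacker }i}\log|z|,\qquad h=\max_ih_i .$$

**Definition 1 (Compatible Family).** The family of attackers is compatible if one $n\times n$ matrix $Z$ satisfies $Z|_{\mathcal V_i}=Z_i$ for all $i$.

A single attacker forms a compatible family. Any family of sensor attackers ($B_i=0$) satisfies Assumption 3 and is compatible, with $Z=A$.

### C. Dynamic Attack Detection: Preliminaries

At time $T\ge n-1$, a detector sees $y_\omega$ and $y(0),\dots,y(T)$. It is *consistent* if it never raises an alarm on the data of an attack-free run. An attack is *undetectable at $x$* if no consistent detector raises an alarm on it when $x(0)=x$.

First let $\delta=0$. As in [1], the stacked output is $\mathcal O_Tx(0)+\mathcal M_TE(T)$. Here $\mathcal O_T$ is the observability matrix, $\mathcal M_T$ is the attacker's input-output matrix, and $E(T)$ is the stacked attack. An attack with $\mathcal M_TE(T)=0$ is *zero state inducing*. It is undetectable even if the detector knows $x(0)$.

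**Definition 2 (Protected State).** A state $x$ is protected if, for $\delta=0$, every attack that is undetectable at $x$ is zero state inducing.

At a protected state, $y_\omega$ detects every attack that $x(0)$ itself would. The argument of [1, Theorem 1] gives the following test.

**Lemma 1.** *A state $x$ is protected if and only if $\omega(x-\theta)\ne\omega(x)$ for all nonzero $\theta\in\bigcup_i\mathcal V_i$.*

*Proof.* An attack is undetectable exactly when its data equal those of an attack-free run, say from $x-\theta$. This means that $\mathcal M_TE(T)=-\mathcal O_T\theta$ and $\omega(x-\theta)=\omega(x)$. Attacker $i$ can solve the first equation exactly when $\theta\in\mathcal V_i$. Since $\mathcal O_T$ is injective, the attack is zero state inducing exactly when $\theta=0$. ∎

In particular, a linear map with $q<d$ protects no state, and a generic linear map with $q=d$ protects all states.

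Now let $\delta\ge0$. Suppose that a run $x(\cdot)$ starting at $x$ and an attack-free run $x'(\cdot)$ produce the same data for all time. We call $e(k)=x(k)-x'(k)$ a *hidden deviation* at $x$. The hidden deviations are exactly the sequences that, for some $i$, some $a(\cdot)$, and all $k\ge0$, satisfy
$$\|e(k+1)-Ae(k)-B_ia(k)\|\le2\delta,\qquad\|Ce(k)+D_ia(k)\|\le2\delta,\tag{2}$$
$$\|\omega(x)-\omega(x-e(0))\|\le2\delta.\tag{3}$$
Necessity follows by subtracting the runs. For sufficiency, split each residual equally between them.

**Definition 3 (Safe Horizon).** The safe horizon $\tau_\delta(x)$ is the least $k$ for which some hidden deviation at $x$ has $\|e(k)\|>1$. It is $\infty$ if there is no such $k$.

The safe horizon is nonincreasing in $\delta$. For a linear map with $q<d$, it is zero.

### D. Problem Statement

We consider four problems: 1) determine when $d$ components are unavoidable; 2) find the least $q$ that protects almost every state, and the best possible regularity of $\omega$; 3) bound the safe horizon as $\delta\to0$; and 4) design continuous maps that attain the bound.

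## III. Main Results

### A. Limits of Nonlinear Side Information

**Theorem 1 (Fewer Than $d$ Components).** *Let $\omega:\mathbb R^n\to\mathbb R^q$ be continuous, with $1\le q<d$.*

1. *The unprotected states are dense.*
2. *If $q=1$, almost every state is unprotected.*
3. *If $\omega$ is locally Lipschitz, the unprotected states have positive measure in every ball.*

Parts 1 and 2 adapt arguments of [6]. Theorem 1 leaves one way to protect almost every state with fewer than $d$ continuous components: use at least two, and give up Lipschitz continuity.

### B. Protection With Two Numbers

**Theorem 2 (Two Components Suffice).** *For every $n$ and every steep modulus $\phi$, there is a bounded map $\omega:\mathbb R^n\to\mathbb R^2$ with $[\omega]_\phi\le1$ such that*
$$\omega^{-1}(\omega(x))=\{x\}\tag{4}$$
*for almost every $x$. Moreover, for every probability density of $x(0)$ and every $\eta>0$, there is a Lipschitz map into $\mathbb R^2$ for which (4) holds with probability at least $1-\eta$.*

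A state that satisfies (4) is protected for every observable system of order $n$ and every attacker. The map uses no secret and no knowledge of the model. The detector checks that the outputs come from an attack-free run, recovers that run's initial state $x'$, and checks that $\omega(x')=y_\omega$.

For $d\ge2$, Theorems 1 and 2 give the least number of components in each case.

| Class of maps | Every state protected | Almost every state protected |
|---|---|---|
| Linear | $d$ | $d$ |
| Locally Lipschitz | $d$ | $d$ |
| Any given steep modulus | $d$ | $2$ |
| Continuous | $d$ | $2$ |

### C. Limits on the Safe Horizon

Exact protection could depend on differences in $y_\omega$ that are far too small to measure. The next two theorems determine the precision required.

**Theorem 3 (Upper Bound).** *Let Assumption 3 hold, and let $\rho>1$.*

1. *If $\omega:\mathbb R^n\to\mathbb R^q$ is Borel and locally bounded, then, for almost every $x$,*
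$$\limsup_{\delta\to0}\frac{\tau_\delta(x)}{\log(1/\delta)}\le\min\left\{\frac1{\log\rho},\frac qh\right\}.$$
2. *Suppose that some attacker has both $\dim\mathcal V_i\ge2$ and an unstable zero. If $q=1$ and $\omega$ is continuous, then $\sup_{\delta\ge0}\tau_\delta(x)<\infty$ for almost every $x$.*

The first term in the minimum reflects the time the fastest zero needs to amplify the noise. The second comes from a volume count of the kind used in data rate theorems [14].

### D. Optimal Side Information

**Theorem 4 (Optimal Safe Horizon).** *Let Assumption 3 hold, let $\rho>1$ and $q\ge2$, and let $\phi$ be a steep modulus.*

1. *If the family is compatible, there is a bounded $\omega:\mathbb R^n\to\mathbb R^q$ with $[\omega]_\phi\le1$ such that, for almost every $x$,*
$$\lim_{\delta\to0}\frac{\tau_\delta(x)}{\log(1/\delta)}=\min\left\{\frac1{\log\rho},\frac qh\right\}.$$
2. *For an arbitrary family, there is such a map for which the lower limit of this ratio is at least $\min\{1,q/d\}/\log\rho$ almost everywhere.*

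*For every density of $x(0)$ and every $\eta>0$, each conclusion also holds with probability at least $1-\eta$ for some Lipschitz map.*

The maps do not depend on $\delta$. For compatible families and $q\ge2$, continuity thus costs nothing to first order, and the number of attackers does not enter the constant.

**Corollary 1 (Matching Full Information).** *Let the family be compatible and satisfy Assumption 3, and let some attacker have both $\dim\mathcal V_i\ge2$ and an unstable zero. Full information, $\omega(x)=x$, gives $\tau_\delta\sim\log(1/\delta)/\log\rho$. The least $q$ that achieves this at almost every state is $d$ for linear maps and*
$$\max\{2,\lceil h/\log\rho\rceil\}$$
*for continuous maps.*

## IV. Proof of Main Results

For Borel $\omega$, the set of unprotected states and the sets $\{\tau_\delta\le t\}$ are projections of Borel sets. They are therefore Lebesgue measurable, and Fubini's theorem applies to them.

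### A. Proof of Theorem 1

We use a variant of the small fiber lemma of [6].

**Lemma 2.** *Let $f:\mathbb R^m\to\mathbb R$ be continuous, with $m\ge2$. Let $H=-H$ be a nonempty compact convex set. The points $x$ with $f^{-1}(f(x))\subseteq x+H$ are covered by two translates of $H$.*

*Proof.* For such an $x$, the function $f-f(x)$ has constant sign on the connected set $\mathbb R^m\setminus(x+H)$. Suppose that two such points $x,x'$ have the same sign and that $x'-x\notin H$. Then $f(x')-f(x)$ and $f(x)-f(x')$ have the same nonzero sign, which is impossible. Hence one translate covers the points of each sign. ∎

*Proof (Theorem 1).* Fix $i$ with $\dim\mathcal V_i=d$.

*(Part 1)* Every state $x$ is the center of arbitrarily small $q$-spheres in $x+\mathcal V_i$. By the Borsuk–Ulam theorem, $\omega$ agrees at two antipodal points of each sphere. These points are unprotected.

*(Part 2)* By Lemma 2 with $H=\{0\}$, each coset of $\mathcal V_i$ has at most two protected points. Fubini's theorem gives the claim.

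*(Part 3)* Suppose that almost every point of some ball is protected. Restricting $\omega$ to a suitable coset of $\mathcal V_i$ gives an open ball $X\subset\mathbb R^d$ and a Lipschitz map $f:X\to\mathbb R^q$ that is injective on a set $X'$ of full measure.

Let $r$ be the largest order of a minor of the Jacobian matrix of $f$ that is nonzero on a set of positive measure. We allow the empty minor, which equals $1$. Then $r\le q<d$. After reordering, such a minor is $J=\det(\partial f_l/\partial x_{l'})_{l,l'\le r}$. For a Lipschitz function $g$, define
$$\mathcal D(g)=\det\frac{\partial(f_1,\dots,f_r,g)}{\partial(x_1,\dots,x_{r+1})}.$$
By maximality of $r$, $\mathcal D(f_l)=0$ almost everywhere for every $l$. The chain rule gives $\mathcal D(G\circ f)=0$ almost everywhere for every smooth $G:\mathbb R^q\to\mathbb R$.

If $g$ has compact support in $X$, then $\int\mathcal D(g)=0$. This is Stokes' theorem for smooth functions, and it extends to Lipschitz functions by mollification and dominated convergence. Taking $g=\psi\cdot(G\circ f)$ with $\psi\in C_c^\infty(X)$ yields
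$$\int_XG(f(x))\,\mathcal D(\psi)(x)\,dx=0\quad\text{for all smooth }G.$$
Thus $f$ pushes the signed measure $\mathcal D(\psi)\,dx$ forward to zero.

For compact $F\subset X'$, injectivity gives $f^{-1}(f(F))\cap X'=F$, so $\int_F\mathcal D(\psi)=0$. By inner regularity, $\mathcal D(\psi)=0$ almost everywhere. Now choose $\psi$ equal to $x_{r+1}$ on a smaller ball in which $J\ne0$ on a set of positive measure. There $\mathcal D(\psi)=J$, a contradiction. ∎

### B. Proof of Theorem 2

We give the construction in the generality that Theorem 4 needs. Let $q\ge2$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, with all $\lambda_l\ge0$ and $\lambda=\max_l\lambda_l>0$. Fix finitely many $\Lambda$-invariant subspaces $V_i\subseteq\mathbb R^m$. Set
$$\bar h=\max_i\operatorname{tr}(\Lambda|_{V_i}),\qquad\gamma=\max\{\lambda,\bar h/q\},$$
$$H_j=\{\theta\in\mathbb R^m:|\theta_l|\le2^{-\lambda_lj^3-j^2}\text{ for all }l\}.$$
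We say that $f:\mathbb R^m\to\mathbb R^q$ *resolves* $x$ if there is a constant $c$ such that
$$\|f(x)-f(x-\theta)\|\ge2^{-\gamma j^3-cj^2}\quad\text{for all }j\ge1\text{ and }\theta\in\Big(\bigcup_iV_i\Big)\setminus H_j.\tag{5}$$
This property is preserved when $f$ is multiplied by a nonzero constant. It is also preserved by translations and dilations of the domain, since for each $L>0$ there is a $j_0$ with $LH_{j+j_0}\subseteq H_j$ for all $j$.

**A ramp function.** If $\phi(t)=t$, let $\sigma(t)=t$ on $[0,1]$.

If $\phi$ is steep, let $\ell_0=1$ and define $\ell_k$ by $\phi(\ell_k)=2^{-k}$ for $k\ge1$. Concavity gives $\ell_{k+1}\le\ell_k/2$, and steepness gives $2^k\ell_k\to0$. Starting from $[0,1]$, replace each interval of length $\ell_k$ by its two end subintervals of length $\ell_{k+1}$. The limit set $\mathcal C$ is compact and null. Let $\sigma$ be the distribution function of the measure that gives mass $2^{-k}$ to each interval of stage $k$. Then $\sigma$ is locally constant off $\mathcal C$. An interval of length $t\in[\ell_{k+1},\ell_k]$ overlaps at most two intervals of stage $k$, so its mass is at most $2^{1-k}\le4\phi(t)$.

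In both cases $\sigma(0)=0$, $\sigma(1)=1$, and $[\sigma]_\phi\le4$.

**Lemma 3.** *Let $\phi$ be steep or let $\phi(t)=t$, and let $0<\eta<1$. There are a map $\Phi:\mathbb R^m\to[0,1]^q$ that vanishes outside $(0,1)^m$ and a compact set $K\subset(0,1)^m$ with $|K|\ge1-\eta$ such that:*

- *(a) $[\Phi]_\phi<\infty$;*
- *(b) $\Phi$ resolves every point of $K$;*
- *(c) $\Phi(\mathbb R^m)$ is null, $\Phi(K)\subset(0,1)^q$, and $\Phi^{-1}(\Phi(K))=K$;*
- *(d) if $\phi$ is steep, $\Phi$ is locally constant on an open subset of $\mathbb R^m\setminus K$ of full measure in that set.*

*Proof.* As in [7], thin boundary layers of nested boxes are sent to the edges of a tree. We choose the shapes of the boxes and the placement of the tree so as to obtain (5).

*Step 1: Boxes.* For an integer $c_0\ge2$, let
$$\nu_{j,l}=\lceil\lambda_lj^3\rceil+c_0j^2,\qquad\nu_j=\max_l\nu_{j,l}.$$
The boxes of level $j$ are the closed grid boxes in $[0,1]^m$ with side lengths $2^{-\nu_{j,l}}$. For $j\ge1$, each box $Q$ is a child of a unique box $Q^-$ of level $j-1$.

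All boxes of levels $0$ and $1$ are *active*. A box of higher level is active if its parent is active and it does not meet its parent's boundary. The *core* of an active box is the union of its active children.

Let $K$ be the set of points that lie in an active box of every level. For large $c_0$,
$$|K|\ge1-2m\sum_{j\ge1}2^{-c_0(2j+1)}\ge1-\eta .$$
Each $x\in K$ lies in the interiors of a unique chain $Q_0\supset Q_1\supset\cdots$ of active boxes.

*Step 2: Colors.* Two distinct siblings $Q,Q'$ of level $j$ *conflict* if $Q+V_i$ meets $Q'$ for some $i$. We color the boxes so that conflicting boxes differ, as in zero-error coding with side information [15].

To count conflicts, scale coordinate $l$ by $2^{\nu_{j,l}}$. This scaling is scalar on each eigenspace of $\Lambda$, so it preserves every $V_i$. Conflicting boxes now differ by an integer vector within sup-norm distance $1$ of some $V_i$. In the eigenspace with eigenvalue $\mu$, the entries of this vector are at most $2^{3\mu j^2+O(j)}$ in absolute value.

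A fixed subspace of dimension $r$ is within distance $1$ of $O(M^r)$ integer vectors with entries bounded by $M\ge1$. Also, $V_i$ is the direct sum of its intersections with the eigenspaces. Multiplying over the eigenspaces and summing over $i$ shows that each box has at most $2^{3\bar hj^2+O(j)}$ conflicts. Greedy coloring therefore uses $\chi_j\le2^{3\bar hj^2+O(j)}$ colors.

*Step 3: Targets and paths.* Set $s_0=1$ and
$$b_j=\max\{\lceil\chi_j^{1/q}\rceil,\,2^{\nu_{j+2}-\nu_{j+1}}\},\qquad s_j=\frac{s_{j-1}}{3b_j}.$$
Since $\log b_j\le3\gamma j^2+O(j)$, we have
$$2^{-\gamma j^3-O(j^2)}\le s_j\le3^{-j}\,2^{\nu_2-\nu_{j+2}}.\tag{6}$$

We give each active box $Q$ of level $j$ a closed *target* cube $R(Q)\subset\mathbb R^q$ of side $s_j$, with lowest corner $u(Q)$. The target at level $0$ is $[0,1]^q$. Given $R(Q^-)$, divide it into $b_j^q$ equal cells and assign distinct cells to distinct colors. Let $R(Q)$ be the cube of side $s_j$ centered in the cell of the color of $Q$. Targets of the same level are equal or disjoint.

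Let $\pi_Q:[0,1]\to R(Q^-)$ be a constant-speed path that starts at $u(Q^-)$, follows cell edges to the lowest corner of that cell, and then goes straight to $u(Q)$. We can take its length to be at most $2qs_{j-1}$. Because $q\ge2$, the edges of a cell lie on its boundary. Hence:

- (F1) No path of level $j$ meets the interior of a target of level $j$.
- (F2) The cube $R(Q)$ has distance at least $s_j$ from the complement of the interior of $R(Q^-)$.

*Step 4: The map.* For an active box $Q=\prod_lI_l$ of level $j\ge1$, let
$$g_Q(x)=\min\Big\{1,\ \min_l2^{\nu_{j+1,l}}\operatorname{dist}(x_l,\mathbb R\setminus I_l)\Big\}.$$
This function vanishes off the interior of $Q$, equals $1$ exactly on the core, and is $2^{\nu_{j+1}}$-Lipschitz. Summing over the active boxes of positive level, define
$$\Phi(x)=\sum_Q\Big(\pi_Q\big(\sigma(g_Q(x))\big)-u(Q^-)\Big).$$
By (6), a term of level $j$ has seminorm at most $8qs_{j-1}2^{\nu_{j+1}}=O(3^{-j})$. At each point, at most one term of each level is nonzero. The series thus converges uniformly, and the sum over level $j$ has seminorm $O(3^{-j})$. This proves (a).

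The sum telescopes over the ancestors of a box. Consequently, for an active box $Q$ of positive level:

- (F3) On $Q$ minus its core, $\Phi=\pi_Q\circ\sigma\circ g_Q$. On the core, $\Phi$ takes values in $R(Q)$.

*Step 5: Separation.* Let $x\in K$ have chain $(Q_j)$. By (F3), $\Phi(x)\in R(Q_j)$ for all $j$. Let $\theta\in V_i\setminus H_j$ and $x'=x-\theta$. Then $x'\notin Q_j$. Let $r\le j$ be the least index with $x'\notin Q_r$. There are three cases.

- If $r=0$, then $\Phi(x')=0$.
- If $r\ge1$ and $x'$ lies in an active child $Q'$ of $Q_{r-1}$, then $Q'$ conflicts with $Q_r$. Hence $\Phi(x')$ lies on $\pi_{Q'}$ or in $R(Q')$, and $R(Q')$ is disjoint from $R(Q_r)$.
- Otherwise $r\ge2$, and $\Phi(x')$ lies on $\pi_{Q_{r-1}}$.

In each case, using (F1), $\Phi(x')$ is outside the interior of $R(Q_j)$. Since $\Phi(x)\in R(Q_{j+1})$, (F2) gives $\|\Phi(x)-\Phi(x')\|\ge s_{j+1}$. With (6), this proves (b).

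Points outside $K$ map to $0$ or to one of countably many polygonal paths. Points of $K$ map into the interior of a target of every level, and the targets of level $j$ cover a volume of at most $3^{-qj}$. With (F1), this proves (c).

For (d), take the union of $\mathbb R^m\setminus[0,1]^m$ and the open sets $g_Q^{-1}((0,1)\setminus\mathcal C)$. By (F3), $\Phi$ is locally constant there. On $Q$ minus its core, $g_Q$ is piecewise affine with nonzero gradient, so the preimage of $\mathcal C$ in that region is null. ∎

The next lemma recovers the measure lost in the boundary layers by inserting new copies of $\Phi$ where the map is constant.

**Lemma 4.** *If $\phi$ is steep, some bounded $f$ with $[f]_\phi\le1$ resolves almost every point of $\mathbb R^m$. For every probability density on $\mathbb R^m$ and every $\eta>0$, some bounded Lipschitz map resolves a set of probability at least $1-\eta$.*

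*Proof.* For the second claim, take a cube of probability at least $1-\eta/2$. Dilate and translate the Lipschitz map of Lemma 3 onto it. By absolute continuity, the unresolved part of the cube has probability at most $\eta/2$ once its volume is small enough.

For the first claim, we construct maps $f_k$, compact sets $K_k$, and open sets $U_k$ such that:

- $f_k$ is continuous, with compact support and null image;
- $K_k\cup U_k$ has full measure;
- $f_k$ resolves every point of $K_k$ and is locally constant on $U_k$;
- $f_k(K_k)\cap f_k(U_k)=\emptyset$.

Start with $f_0=0$, $K_0=\emptyset$, and $U_0=\mathbb R^m$.

*One insertion.* Let $Q\subset U_k$ be a closed cube, and let $u$ be the constant value of $f_k$ on it. Put
$$r=\min\{1,\operatorname{dist}(u,f_k(K_k))\}>0.$$
Let $Q'$ be the concentric cube of half the side. Let $\Phi'$ and $K'$ be copies on $Q'$ of the objects in Lemma 3, with $\eta=1/2$. Let $g$ be the distance to the complement of $Q$, scaled and truncated to equal $1$ exactly on $Q'$. Set
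$$f_{k+1}=f_k+(\sigma\circ g)\,(u'-u)+\epsilon\,\Phi',\qquad K_{k+1}=K_k\cup K'.$$

Choose $u'$ outside the compact null set $f_k(\mathbb R^m)$. The segment $[u,u']$ cannot meet two opposite open orthants with vertex $u'$. We can therefore choose a small $\epsilon\ne0$, of suitable sign, such that $u'+\epsilon(0,1)^q$ misses the compact set $f_k(\mathbb R^m)\cup[u,u']$. Both $\|u'-u\|$ and $|\epsilon|$ can be arbitrarily small, so we also require
$$[f_{k+1}-f_k]_\phi\le2^{-k-2},\qquad\sup\|f_{k+1}-f_k\|\le2^{-k-2}r.\tag{7}$$

Outside $Q'$, the values of $f_{k+1}$ lie in $f_k(\mathbb R^m)\cup[u,u']$. This set has positive distance from the compact set $f_{k+1}(K')$. On $Q'$, we have $f_{k+1}=u'+\epsilon\Phi'$. Hence $f_{k+1}$ resolves every point of $K'$.

For $x\in K_k$ and any $x'$,
$$\|f_{k+1}(x)-f_{k+1}(x')\|\ge(1-2^{-k-2})\,\|f_k(x)-f_k(x')\|.\tag{8}$$
Indeed, nothing changes unless $x'\in Q$. In that case the old distance is at least $r$, and (7) applies. Hence the points of $K_k$ remain resolved.

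Let $U_{k+1}$ consist of $U_k\setminus Q$, the set $g^{-1}((0,1)\setminus\mathcal C)$, and the part of the interior of $Q'$ given by Lemma 3(d). The first three listed properties hold. The image of $U_{k+1}$ misses that of $K_k$ by (8), since $U_{k+1}\subseteq U_k$. It misses that of $K'$ by the choice of $\epsilon$ and Lemma 3(c). This gives the fourth property.

*Choice of cubes.* We work in rounds. In round $t$, consider each unit lattice cube $I\subset[-t,t]^m$. In the intersection of its interior with the current open set, choose finitely many disjoint closed cubes that cover at least half of the measure. Perform an insertion in each. An insertion resolves at least a fraction $2^{-m-1}$ of its cube. Each round thus multiplies $|I\setminus K_k|$ by at most $1-2^{-m-2}$, and $\bigcup_kK_k$ has full measure.

By (7), $f_k$ converges uniformly to a bounded $f$ with $[f]_\phi\le1$. Since $\prod_{k\ge0}(1-2^{-k-2})\ge1/2$, (8) shows that $f$ resolves every point of $\bigcup_kK_k$. ∎

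*Proof (Theorem 2).* Apply Lemma 4 with $q=2$, $m=n$, $\Lambda=I$, and the single subspace $\mathbb R^n$. Since $\bigcap_jH_j=\{0\}$, every resolved point satisfies (4). ∎

### C. Proof of Theorem 3

*Proof. (Part 1)* Choose $i$ such that $Z_i$ has spectral radius $\rho$. For $\theta\in\mathcal V_i$ with $\|\theta\|\le2\delta$, set $e(0)=0$ and $e(k)=Z_i^{k-1}\theta$ for $k\ge1$. This sequence satisfies (2) and (3), with $a(0)=0$. Since $\|Z_i^{k-1}\|\ge\rho^{k-1}$,
$$\tau_\delta(x)\le\frac{\log(1/\delta)}{\log\rho}+O(1)\quad\text{for every }x.\tag{9}$$

For the other bound, note that $e(k)=Z_i^k\theta$ satisfies (2) for every $i$ and every $\theta\in\mathcal V_i$. Therefore
$$\tau_\delta(x)>t,\quad x-x'\in\mathcal V_i,\quad\|\omega(x)-\omega(x')\|\le2\delta\quad\Longrightarrow\quad\max_{0\le k\le t}\|Z_i^k(x-x')\|\le1.\tag{10}$$
Choose $i$ with $h_i=h$, and let $\mathcal V^+$ be the unstable spectral subspace of $Z_i$. The determinant of $Z_i$ on $\mathcal V^+$ has modulus $2^h$. Hence $\{\theta\in\mathcal V^+:\|Z_i^t\theta\|\le1\}$ has volume $c2^{-ht}$ in $\mathcal V^+$.

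Fix a ball $X$, and cover $\omega(X)$ by $O(\delta^{-q})$ sets of diameter at most $2\delta$. Consider one coset of $\mathcal V^+$ and one covering set. By (10), the points of this coset that map into this set and have $\tau_\delta>t$ occupy a volume of at most $c2^{-ht}$. Fubini's theorem gives
$$|\{x\in X:\tau_\delta(x)>t\}|\le c\,\delta^{-q}2^{-ht}.\tag{11}$$
Fix $\epsilon>0$, and take $\delta=2^{-r}$ and $t=\lceil(1+\epsilon)qr/h\rceil$ for $r=1,2,\dots$. The bounds (11) are summable. By the Borel–Cantelli lemma and monotonicity in $\delta$, the upper limit is at most $(1+\epsilon)q/h$ almost everywhere in $X$. Both $\epsilon$ and $X$ are arbitrary.

*(Part 2)* For the given attacker, let
$$G_t=\{\theta\in\mathcal V_i:\|Z_i^k\theta\|\le1\text{ for }0\le k\le t\}.$$
These compact convex sets decrease to a subset of the vectors with bounded orbits. Those vectors form a proper subspace of $\mathcal V_i$, so the volumes of $G_t$ in $\mathcal V_i$ tend to zero. By (10) with $\delta=0$ and Lemma 2, the points of any coset of $\mathcal V_i$ with $\tau_0>t$ lie in two translates of $G_t$. Hence $\tau_0<\infty$ almost everywhere, and $\tau_\delta\le\tau_0$ for all $\delta$. ∎

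### D. Proof of Theorem 4

We first compare hidden deviations with exact zero dynamics.

**Lemma 5.** *Let Assumption 3 hold, and let $\rho>1$. There is a constant $c$ such that, for every solution of (2), some $\theta\in\mathcal V_i$ satisfies*
$$\|e(k)-Z_i^k\theta\|\le c\,\delta\,(1+k)^n\rho^k\quad\text{for all }k\ge0.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal V_i$. Consider the linear map that sends
$$(e(k),\dots,e(k+n+1),a(k),\dots,a(k+n))$$
to the residuals in (2) at times $k,\dots,k+n$. This map does not depend on $k$. On its kernel, $e(k)$ and $e(k+1)$ belong to $\mathcal V_i$, and $e(k+1)=Z_ie(k)$. The linear expressions
$$(I-\Pi)e(k)\qquad\text{and}\qquad\Pi e(k+1)-Z_i\Pi e(k)$$
thus vanish on the kernel. They are therefore linear functions of the residuals, and their norms are at most $c\delta$. Set $\theta=\Pi e(0)$, and sum the one-step errors using $\|Z_i^k\|\le c(1+k)^{n-1}\rho^k$. ∎

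*Proof (Theorem 4).* We choose a linear surjection $P:\mathbb R^n\to\mathbb R^m$ and the data of Section IV-B so that $\lambda=\log\rho$, $P\mathcal V_i\subseteq V_i$, and
$$\|Z_i^k\theta\|\le c(1+k)^n\max_l2^{\lambda_lk}|(P\theta)_l|\qquad\text{for }\theta\in\mathcal V_i.\tag{12}$$

For a compatible family, let $\mathcal X=\sum_i\mathcal V_i$. This subspace is $Z$-invariant, and every eigenvalue of $Z|_{\mathcal X}$ is a zero of some attacker. Split $\mathcal X$ into real spectral subspaces according to the value of $\max\{0,\log|z|\}$. Let $\Lambda$ act on each as that scalar, and identify $\mathcal X$ with $\mathbb R^m$ through an adapted basis. Let $P$ be a projection onto $\mathcal X$. Each $V_i=\mathcal V_i$ is $Z$-invariant, hence $\Lambda$-invariant, and $\operatorname{tr}(\Lambda|_{V_i})=h_i$. Thus $\bar h=h$, and the Jordan form gives (12).

For an arbitrary family, let $m=d$, and choose a generic $P$, which is injective on every $\mathcal V_i$. Take $\Lambda=(\log\rho)I$ and $V_i=\mathbb R^d$. Then (12) holds, and $\bar h=d\log\rho$.

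Replace $\phi$ by the steep modulus $\min\{\phi,\phi_0\}$. Take $f$ from Lemma 4, and let $\omega$ be $f\circ P$ multiplied by a positive constant small enough that $[\omega]_\phi\le1$. Since $P$ is surjective, $f$ resolves $Px$ for almost every $x$. Fix such an $x$.

Let $e$ be a hidden deviation at $x$, and take $\theta$ from Lemma 5. By (3),
$$\|\omega(x)-\omega(x-\theta)\|\le2\delta+\phi_0(c\delta)=\delta^{1-o(1)}.\tag{13}$$
Fix $0<\kappa<1/\gamma$, and put $t=\kappa\log(1/\delta)$ and $j=\lceil t^{1/3}\rceil$. The lower bound in (5) is $\delta^{\kappa\gamma+o(1)}$. For small $\delta$, (13) therefore forces $P\theta\in H_j$. For $k\le t\le j^3$, (12) and Lemma 5 give
$$\|e(k)\|\le c(1+j^3)^n2^{-j^2}+c(1+t)^n\delta^{1-\kappa\log\rho}.$$
Both terms tend to zero, uniformly in $e$, because $\kappa\log\rho\le\kappa\gamma<1$. Hence $\tau_\delta(x)>t$ for small $\delta$, and
$$\liminf_{\delta\to0}\frac{\tau_\delta(x)}{\log(1/\delta)}\ge\frac1\gamma=\min\left\{\frac1{\log\rho},\frac q{\bar h}\right\}.$$
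This proves Part 2. With Theorem 3, it proves Part 1.

If $x(0)$ has a density, so does $Px(0)$. The same argument with the Lipschitz map of Lemma 4 proves the last assertion. ∎

*Proof (Corollary 1).* Let $\omega$ be linear and injective on every $\mathcal V_i$. This includes the identity and a generic map with $q=d$. By (3), the vector $\theta$ of Lemma 5 has norm $O(\delta)$. Thus $\|e(k)\|\le c\delta(1+k)^n\rho^k$, and (9) gives $\tau_\delta\sim\log(1/\delta)/\log\rho$. Linear maps with $q<d$ have $\tau_\delta=0$.

For continuous maps, Theorem 3 requires $q\ge2$ and $q\ge h/\log\rho$. Theorem 4 shows that these conditions suffice. ∎

## V. Numerical Examples

We first return to the four-state aircraft of [1, Section V]. The attacker can cancel both velocity readings, but not the reading of the pitch angle $x_4$. The elevator enters the pitch angle equation with the nonzero coefficient $-0.115$, so the attacker can hold $x_4$ at zero. Hence the weakly unobservable subspace is $\{x:x_4=0\}$, and $d=3$. Protecting almost every initial state takes three linear or Lipschitz measurements, but only two Hölder continuous ones, of any exponent below $1$.

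The gap can be much larger, and it survives noise. Consider one attacked sensor with
$$A=\operatorname{diag}\big(2,\,2^{1/5000},\,2^{2/5000},\dots,2^{99/5000}\big),\quad C=[1\ \cdots\ 1],\quad B_1=0,\quad D_1=1.$$
Here $d=100$, $\rho=2$, and $h=1.99$. Any $99$ linear measurements give a safe horizon of zero. One continuous measurement gives a horizon that stays bounded as $\delta\to0$, at almost every state. Two suitable continuous measurements give $\tau_\delta\sim\log(1/\delta)$ at almost every state, as full information does.

Finally, compatibility cannot be dropped from Part 1 of Theorem 4. Let $A=0$, $C=I_6$, and $D_1=D_2=-I_6$, with
$$B_1=\operatorname{diag}(2I_3,0),\qquad B_2=\operatorname{diag}(0,2I_3).$$
Then $\mathcal V_i=\mathbb R^6$, $Z_i=B_i$, $\rho=2$, and $h=3$. Applying (10) to both attackers replaces $2^{-3t}$ by $2^{-6t}$ in (11). For $q=2$, the optimal constant is therefore $1/3$ rather than $2/3$, and Part 2 of Theorem 4 attains it.

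## VI. Conclusion

We determined how much nonlinearity can reduce the side initial state information needed for consistent attack detection. Without noise, $d$ components are needed to protect every state with a continuous map, or almost every state with a Lipschitz map. Under any steep modulus, two components protect almost every state. With noise, compatible families of left invertible attackers with an unstable zero have optimal safe horizon asymptotic to $\min\{1/\log\rho,\,q/h\}\log(1/\delta)$ at almost every state, for $q\ge2$. The lower order terms depend on the system and the initial state, and we have not optimized them. The optimal constant for general incompatible families remains open.
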